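\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\bw}{{\boldsymbol\omega}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\cost}{cost}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asp}{Assumption}[section]

\title{Stable Feasibility of Transfer Learning:\\ A Classification of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning with a frozen model can be posed as an optimization over input and output transport mappings. The known general feasibility theorem gives an optimal input transport that may be discontinuous. This paper determines the cost of requiring that transport to be $L$-Lipschitz. The loss is the squared error, the target input ranges over a $d$-dimensional cube, and the pretrained model, a fixed output transport and the target regression function are ReLU networks. There are only two possibilities. Either some ReLU network is an exactly optimal input transport, or the excess risk has exact order $L^{-k}$ for an integer $1\le k\le d(d+3)$. Every integer in this range occurs. The list of rates therefore contains no fractional powers or logarithmic factors, and it is bounded in terms of the target dimension alone, however large the pretrained model is.
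\end{abstract}

\section{Introduction}

A pretrained model can serve a new task without any change to its weights. One converts each new input into an input that the model accepts, runs the model, and converts the result into a prediction. This is the basis of model reprogramming \cite{EGS,Chen}, including versions in which the input conversion is itself a neural network \cite{Cai}. Cao, Gu and Guo \cite{CGG} call the two conversions the input and output transport mappings. They prove that an optimal pair exists under compactness assumptions, and call this the feasibility of transfer learning.

Other theoretical work on this architecture concerns risk bounds and sample sizes. For instance, \cite{YTC} bounds the target risk by the source risk and a Wasserstein alignment term; \cite{CGTW} derives sample complexity bounds when both mappings solve optimal transport problems between smooth distributions; \cite{Kim} gives a generalization bound with a Lipschitz approximation error as one of its terms; and \cite{YCL} decomposes the estimation and approximation errors of reprogrammed classifiers.

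The regularity of pointwise solutions has also been studied in geometry. A semilinear version of Michael's selection theorem is proved in \cite{AT}. Closest to our subject, Rourke \cite{Rourke}, answering a question of Koll\'ar, showed that a piecewise linear map with a continuous section has a piecewise linear section. These results are qualitative. They do not say how well one can do when no continuous solution exists.

That case arises in the feasibility theorem of \cite{CGG}. Its proof selects a best source input separately for each target input, so the resulting transport can jump. A transport implemented by a ReLU network is Lipschitz. This raises a question that, to our knowledge, has not been asked: \emph{at what rates can $L$-Lipschitz input transports approach the unconstrained optimum?}

\paragraph{Our work.}
We answer this question for piecewise linear data. If a continuous optimal transport does not exist, then the excess risk is bounded above and below by multiples of $L^{-k}$, for an integer $k\le d(d+3)$ (Theorem~\ref{thm:main}). Explicit pretrained models realize every $k=1,\dots,d(d+3)$ (Theorem~\ref{thm:all}). In particular, any decay faster than $L^{-d(d+3)}$ forces an exactly optimal ReLU transport to exist, and this threshold is sharp. In this setting, the continuous section assumed by Rourke can thus be replaced by an approximate one, with error measured only in the mean.

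The main step is a self-improvement principle. A single transport with excess risk below a small multiple of $L^{-k}$ produces, for every large $M$, an $M$-Lipschitz transport with excess risk $O(M^{-k-1})$. We prove this by composing with random Cantor staircases. The averaging idea comes from the deformation theorem of Federer and Fleming \cite{FF}; here it must work on several nested scales at once. Pure power laws are not automatic in Lipschitz extremal problems: the largest degree of an $L$-Lipschitz self-map of a manifold can involve logarithmic corrections \cite{BGM}.

\section{Mathematical framework of stable transfer learning}

We first describe two ways in which an optimal input transport can be forced to jump, and then formulate the problem. Throughout, $s^+=\max(s,0)$ and $\clip(s)=\max(-1,\min(s,1))$. Polytopes are compact and convex. A map is \emph{piecewise linear} (PL) if it is continuous and is affine on each of finitely many polytopes covering its domain. The PL maps on a polytope are exactly those computed by ReLU networks \cite{ABMM}.

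\subsection{Examples of unstable input transport}\label{sec:ex}

In both examples the target input is uniform on $[-1,1]$, the label equals the input, and the pretrained model $f_S^*$ is defined on $[-2,2]$. Exact transfer means solving $f_S^*(T(x))=x$.

\paragraph{A fold.}
Let $f_S^*$ interpolate linearly the values $-1,\frac12,-\frac12,1$ at $-2,-1,1,2$. Every label can be reached, but $T$ has to jump between branches.

\paragraph{An inactive region.}
Let $f_S^*(z)=(z-1)^+-(-z-1)^+$. Both neurons are inactive on $[-1,1]$, and $T$ has to jump across this interval at $x=0$.

\subsection{Transfer learning with a Lipschitz budget}

We use the notation of \cite{CGG}. The target task is a random pair $(X_T,Y_T)$ in $\X_T\times\Y_T$, with $\E|Y_T|^2<\infty$ and regression function $f_T^*(x)=\E[Y_T\mid X_T=x]$. The pretrained model is $f_S^*:\X_S\to\Y_S$, and both output spaces are Euclidean. We fix an output transport $T^Y:\X_T\times\Y_S\to\Y_T$ and write $T:\X_T\to\X_S$ for the input transport. The objective is
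\begin{equation}\label{eq:obj}
\E\,\big|Y_T-T^Y\big(X_T,f_S^*(T(X_T))\big)\big|^2 .
\end{equation}
For compact $\X_S$ and continuous data, put
\[
r(x,z)=T^Y(x,f_S^*(z))-f_T^*(x),\qquad m(x)=\min_{z\in\X_S}|r(x,z)|^2,\qquad \Phi(x,z)=|r(x,z)|^2-m(x).
\]
The objective \eqref{eq:obj} exceeds its minimum over all measurable input transports by
\[
\EE(T)=\E\,\Phi(X_T,T(X_T)).
\]

\begin{defn}[Stable feasibility]
An input transport is \emph{optimal} if $\EE(T)=0$. The problem is \emph{stably feasible} if it has a continuous optimal input transport. Its \emph{excess risk at budget} $L\ge1$ is
\[
R(L)=\min\{\EE(T):\ T:\X_T\to\X_S,\ \Lip(T)\le L\}.
\]
\end{defn}

The minimum is attained by the Arzel\`a--Ascoli theorem. Below, $c$ and $C$ are positive constants that may depend on the problem, but not on $L$ or on the transport. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{The examples under a Lipschitz budget}

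For the fold, suppose that a continuous $T$ has error at most $\frac18$ everywhere. Then $T(-1)<-1$ and $T(1)>1$, so $T(x_1)=-1$ and $T(x_2)=1$ for some $x_1<x_2$. The error bound gives $x_1\ge\frac38$ and $x_2\le-\frac38$, a contradiction. An $L$-Lipschitz transport therefore has error at least $\frac1{16}$ on an interval of length $c/L$. Interpolating across the jump gives a matching upper bound, so $R(L)\asymp L^{-1}$.

For the inactive region, a transport with small risk must produce predictions of both signs, and so must cross $[-1,1]$. This takes an interval of length at least $2/L$, on which the error is $|x|$. The transport $x+\clip((L-1)x)$ gives a matching upper bound, so $R(L)\asymp L^{-3}$.

\section{Stable feasibility and the possible rates}

\subsection{Classification of rates}

\begin{asp}\label{asp}
\begin{enumerate}
\item $\X_T=[-1,1]^d$, and $X_T$ has a density bounded above and below by positive constants;
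\item $\X_S$ is a polytope, of any dimension;
\item $f_S^*$, $T^Y$ and $f_T^*$ are ReLU networks, so that $r$ is PL.
\end{enumerate}
\end{asp}

We do not assume that the pretrained model can reproduce the target, so $m$ may be positive.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asp}, exactly one of the following holds.
\begin{enumerate}
\item The problem is stably feasible. Then some PL input transport is optimal, and $R(L)=0$ for all large $L$.
\item There is an integer $k$ with $1\le k\le d(d+3)$ such that $R(L)\asymp L^{-k}$ for $L\ge1$.
\end{enumerate}
\end{thm}

The proof has four steps. We write $\pi:\X_T\times\X_S\to\X_T$ for the projection.

\paragraph{Step 1. A normal form for the loss.}
In general the pieces of $m$ have curved boundaries. The first lemma shows that this forces the rate $L^{-1}$.

\begin{lem}\label{lem:first}
We have $R(L)\le C/L$. If $\liminf_{L\to\infty}LR(L)=0$, or if the problem is stably feasible, then $\X_T$ is a finite union of polytopes on each of which $m$ is a polynomial of degree at most two.
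\end{lem}

\begin{proof}
We begin with a standard argument from parametric quadratic programming (see \cite{BMDP}). Triangulate $\X_T\times\X_S$ so that $r$ is affine on each simplex $\Delta$. For fixed $x\in\pi(\Delta)$, minimizing $|r(x,z)|^2$ subject to $(x,z)\in\Delta$ is a convex quadratic program. By strict convexity of $|\cdot|^2$, all its minimizers give the same value of $r$. Once the active constraints are prescribed, the Karush--Kuhn--Tucker conditions are linear in $x$, $z$ and the multipliers. Hence the minimizing pairs $(x,z)$ form a finite union of polytopes. The projection of each of these onto its image has a PL right inverse, obtained by triangulating the image and lifting the vertices.

We obtain finitely many affine maps $\sigma_i:\Omega_i\to\X_S$, defined on polytopes $\Omega_i\subset\X_T$, such that $r_i(x)=r(x,\sigma_i(x))$ is affine and
\begin{equation}\label{eq:branches}
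\Phi(x,z)=0\quad\Longrightarrow\quad r(x,z)=r_i(x)\ \text{ for some $i$ with }x\in\Omega_i .
\end{equation}
Cut $\X_T$ by finitely many hyperplanes into open convex cells, so that each cell lies inside or outside each $\Omega_i$, and any two of the $r_i$ defined on a cell agree everywhere or nowhere on it.

Let $T_0(x)=\sigma_i(x)$, where $i$ is the least index with $x\in\Omega_i$ and $|r_i(x)|^2=m(x)$. This transport is optimal. It is locally affine off a set $\Sigma$ consisting of the cell boundaries and the zero sets of finitely many nonzero polynomials $|r_i|^2-|r_j|^2$. Extend $T_0$ by a constant in $\X_S$ and average it over balls of radius $1/L$. The result is a $CL$-Lipschitz transport that equals $T_0$ at distance more than $1/L$ from $\Sigma$. Within a bounded set, the $\varepsilon$-neighborhood of the zero set of a nonzero polynomial has volume $O(\varepsilon)$ \cite{Wongkew}. This proves $R(L)\le C/L$.

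For the second statement, fix a segment $x(s)$, $0\le s\le1$, inside a cell. We claim that there are continuous paths $z_\nu(s)$ in $\X_S$ with
\begin{equation}\label{eq:path}
\max_s\Phi(x(s),z_\nu(s))\to0 .
\end{equation}
If $T$ is continuous and optimal, take $z_\nu(s)=T(x(s))$. Otherwise, take $L_\nu$-Lipschitz transports $T_\nu$ with $L_\nu\EE(T_\nu)\to0$, and let $\varepsilon_\nu\to0$ so slowly that $\varepsilon_\nu^{-d}L_\nu\EE(T_\nu)\to0$. Averaging over translations gives vectors $|p_\nu|\le\varepsilon_\nu$ such that, with $z_\nu(s)=T_\nu(x(s)+p_\nu)$,
\[
L_\nu\int_0^1\Phi\big(x(s)+p_\nu,z_\nu(s)\big)\,ds\to0 .
\]
The integrand is nonnegative, bounded and $CL_\nu$-Lipschitz, so the square of its maximum is at most $CL_\nu$ times its integral. Since $\Phi$ is Lipschitz, \eqref{eq:path} follows.

By \eqref{eq:branches}, \eqref{eq:path} and compactness, the distance from $r(x(s),z_\nu(s))$ to the finite set $\{r_i(x(s))\}$ tends to zero uniformly in $s$. Distinct maps $r_i$ stay a positive distance apart on the segment. By continuity in $s$, for large $\nu$ the same $r_i$ is the nearest one for all $s$. Passing to a subsequence, we find one $i$ with $|r_i|^2=m$ on the whole segment. Now fix $x(0)$ at a point where distinct polynomials $|r_i|^2$ take distinct values, and let $x(1)$ vary. It follows that $m$ equals a single polynomial on the cell, and hence on its closure.
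\end{proof}

For a triangulation of $\X_T\times\X_S$ with vertex set $W$, let $\lambda_w$ denote the barycentric coordinate of $w\in W$. The next lemma is related to the error bounds for quadratic functions in \cite{LS}.

\begin{lem}\label{lem:normal}
Suppose that $m$ is piecewise polynomial as in Lemma~\ref{lem:first}. Then there are triangulations of $\X_T\times\X_S$ and $\X_T$ for which $\pi$ is simplicial, and a set $\B\subset W\times W$, such that
\begin{equation}\label{eq:normal}
\Phi\asymp\sum_{(w,w')\in\B}\lambda_w\lambda_{w'} .
\end{equation}
\end{lem}

\begin{proof}
Let $P\ge0$ be a polynomial of degree at most two on a polytope $\Pi$. We claim that $\Pi$ is a finite union of polytopes on each of which $P\asymp\sum_i\ell_i\ell_i'$, a finite and possibly empty sum with nonnegative affine factors.

We use induction on $\dim\Pi$, the case of a point being trivial. By compactness it suffices to cover a neighborhood of each $p\in\Pi$. If $P(p)>0$, then $P\asymp1$ near $p$. If $P(p)=0$, cover a neighborhood by finitely many simplices $\{p+\sum s_i\rho_i: s\ge0,\ |s|_1\le\varepsilon\}\subset\Pi$, with linearly independent $\rho_i$. On such a simplex $P=\sum\beta_is_i+H(s)$, where $\beta_i\ge0$ and $H$ is a quadratic form. Split $s=(s',s'')$ according to whether $\beta_i=0$ or $\beta_i>0$. Then $H(s',0)\ge0$ and $|H(s)-H(s',0)|\le C\varepsilon|s''|_1$. So for small $\varepsilon$,
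\[
P\asymp|s''|_1+H(s',0).
\]
If $s'$ is present, apply the induction hypothesis to $H(\cdot,0)$ on $\{s'\ge0,\ |s'|_1=1\}$, which has smaller dimension than $\Pi$, and extend by homogeneity. This proves the claim.

Apply the claim to the polynomial pieces of $\Phi$, and take a triangulation in which every simplex lies in one of the resulting polytopes. A PL map between compact polyhedra becomes simplicial after subdivision \cite[Chapter 2]{RS}, so we may assume that $\pi$ is simplicial. On each simplex $\Delta$ we now have $\Phi\asymp P_\Delta$, where $P_\Delta$ is a quadratic form in the $\lambda_w$ with nonnegative coefficients. Let $\B$ be the set of pairs for which $\lambda_w\lambda_{w'}$ occurs in some $P_\Delta$. The upper bound in \eqref{eq:normal} is immediate.

For the lower bound, let $(w,w')\in\B$ and let $\Delta'$ be any simplex containing both vertices. On the segment $[w,w']$ we have $\lambda_w\lambda_{w'}\le C\Phi\le C'P_{\Delta'}$. Since $P_{\Delta'}$ is homogeneous with nonnegative coefficients, $\lambda_w\lambda_{w'}\le C'P_{\Delta'}$ holds on all of $\Delta'$. On the other simplices the product vanishes.
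\end{proof}

\paragraph{Step 2. Transports as systems of weights.}
In Steps 2--4 we assume \eqref{eq:normal}. Let $V$ be the vertex set of $\X_T$, with barycentric coordinates $t_v$. Put $W_v=W\cap\pi^{-1}(v)$ and $N=|W|$. As $\pi$ is simplicial, $t_v\circ\pi=\sum_{w\in W_v}\lambda_w$.

The map $q(x)=t(x)/\max_vt_v(x)$ has inverse $x=\sum q_vv/\sum q_v$. It is a bi-Lipschitz homeomorphism from $\X_T$ onto
\[
Q=\big\{q\in[0,1]^V:\ \max_vq_v=1,\ \{v:q_v>0\}\text{ spans a simplex}\big\},
\]
on which we use the maximum norm. The set $Q$ is a finite union of unit $d$-cubes that overlap in null sets. In each cube one coordinate equals $1$, $d$ coordinates are free, and the others vanish. Integrals over $Q$ use Lebesgue measure on these cubes.

\begin{defn}[Weight system]
A \emph{weight system} is a family of continuous functions $a_w:Q\to[0,1]$, $w\in W$, such that for every $q$ the set $\{w:a_w(q)>0\}$ spans a simplex and
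\[
\sum_{w\in W_v}a_w(q)=q_v\qquad(v\in V).
\]
It is $L$-Lipschitz if every $a_w$ is. Its cost is $\cost(a)=\int_Q\sum_{(w,w')\in\B}a_wa_{w'}$.
\end{defn}

Continuous transports and weight systems correspond through the mutually inverse formulas
\begin{equation}\label{eq:corr}
a_w(q(x))=\frac{\lambda_w(x,T(x))}{\max_vt_v(x)},\qquad
(x,T(x))=\frac{\sum_wa_w(q(x))\,w}{\sum_wa_w(q(x))}.
\end{equation}
Both denominators lie in $[1/(d+1),d+1]$. Thus an $L$-Lipschitz object on either side, with $L\ge1$, gives a $CL$-Lipschitz object on the other. By \eqref{eq:normal}, $\EE(T)\asymp\cost(a)$.

The following lemma builds a weight system below given bounds, which need not be continuous.

\begin{lem}\label{lem:build}
Let $\Lambda\ge1$ and $\mu_w:Q\to[0,\infty)$. Suppose that for every $q\in Q$:
\begin{enumerate}
\item[(i)] the set $\{w:\mu_w(q)>0\}$ spans a simplex;
\item[(ii)] if $q_v>0$, then some $w\in W_v$ satisfies $\mu_w(q')\ge q_v$ for all $q'\in Q$ with $|q'-q|\le q_v/\Lambda$.
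\end{enumerate}
Then there is an $(N+1)\Lambda$-Lipschitz weight system $a'$ with $a_w'\le\mu_w$ for all $w$.
\end{lem}

\begin{proof}
The function $b_w(q)=\inf_{q'}\{\mu_w(q')+\Lambda|q-q'|\}$ is $\Lambda$-Lipschitz, and $0\le b_w\le\mu_w$. By (ii), $B_v:=\sum_{w\in W_v}b_w\ge q_v$. For $w\in W_v$ set $a_w'=q_vb_w/B_v$, with $0/0=0$. Then $a'_w\le b_w$, and $a'$ is a weight system. On the convex cone $\{b\ge0,\ 0\le q_v\le B_v\}$, the expression $q_vb_w/B_v$ has all partial derivatives bounded by $1$ in absolute value. This gives the Lipschitz bound.
\end{proof}

\paragraph{Step 3. Removing a very small error.}

\begin{lem}\label{lem:round}
There is $\eta>0$ with the following property. If, for one $L\ge1$, an $L$-Lipschitz weight system has cost less than $\eta L^{-d(d+3)}$, then some $CL^{d+2}$-Lipschitz weight system has cost zero.
\end{lem}

\begin{proof}
Call the given system $a$, and put $\theta=1/(4NL)$ and $\delta=\theta^d/(2N)$. Suppose that $a_w$ and $a_{w'}$ are both at least $\delta$ at some point, where $(w,w')\in\B$. Then both are at least $\delta/2$ on a cube of side $\delta/(2L)$, and
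\[
\cost(a)\ge(\delta/2)^{d+2}L^{-d}=\eta L^{-d(d+3)},
\]
where the equality defines $\eta$. So the hypothesis gives
\begin{equation}\label{eq:small}
\min(a_w,a_{w'})<\delta\quad\text{on $Q$, for all }(w,w')\in\B .
\end{equation}

We now move points of $Q$ away from the faces on which a further coordinate vanishes. Set $h_v(q)=0$ if $q_v=0$, and otherwise
\[
h_v(q)=\prod_{u\in V}\max\Big(\theta,\frac{q_v}{\max(q_u,q_v)}\Big).
\]
The map $h$ preserves supports and coordinates equal to $1$, so it maps $Q$ to $Q$. At most $d$ factors differ from $1$, and each factor is nondecreasing in $q_v$. Consequently, when $q_v>0$,
\begin{equation}\label{eq:hprop}
h_v(q)\ge\theta^d,\qquad\text{and}\qquad q_u\le\theta q_v\ \Longrightarrow\ h_u(q)\le\theta h_v(q).
\end{equation}
For the implication with $q_u>0$, note that the factor indexed by $v$ is $\theta$ in $h_u$ and $1$ in $h_v$.

Let $\Lambda=8|V|\theta^{-d-2}$, $q_v>0$ and $|q'-q|\le q_v/\Lambda$. We claim that
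\begin{equation}\label{eq:osc}
|h(q')-h(q)|\le2\theta h_v(q).
\end{equation}
If $q_u\ge\theta q_v/2$, then $q_u'\ge\theta q_v/4$. The partial derivatives of $s/\max(s,t)$ are bounded by $1/s$, so each factor of $h_u$ changes by at most $8/(\theta\Lambda)$. Hence $|h_u(q')-h_u(q)|\le\theta^{d+1}\le\theta h_v(q)$. Taking $u=v$ gives $h_v(q')\le2h_v(q)$. If instead $q_u<\theta q_v/2$, then $q_u'\le\theta q_v'$, because $\Lambda\ge4/\theta$. By \eqref{eq:hprop}, both $h_u(q)$ and $h_u(q')$ then lie in $[0,2\theta h_v(q)]$. This proves \eqref{eq:osc}.

Let $\mu_w$ be the indicator of $\{a_w\circ h\ge\delta\}$. Given $q_v>0$, choose $w\in W_v$ with $a_w(h(q))\ge h_v(q)/N$. For $|q'-q|\le q_v/\Lambda$, \eqref{eq:osc} gives
\[
a_w(h(q'))\ge(1/N-2\theta L)\,h_v(q)\ge\delta .
\]
So condition (ii) of Lemma~\ref{lem:build} holds, and (i) is inherited from $a$. By \eqref{eq:small}, $\mu_w\mu_{w'}=0$ for all $(w,w')\in\B$. The resulting weight system has cost zero.
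\end{proof}

\paragraph{Step 4. Gaining a full power.}

\begin{lem}\label{lem:improve}
For every integer $k\ge1$ there is $\eta_k>0$ with the following property. If, for one $L\ge1$, an $L$-Lipschitz weight system has cost at most $\eta_kL^{-k}$, then $R(M)=O(M^{-k-1})$ as $M\to\infty$. The implied constant may depend on $L$.
\end{lem}

\begin{proof}
Call the given system $a$, and write $p=\sum_{\B}a_wa_{w'}$. Put $D=2^{k+1}$ and $\gamma=1/(6DN)$, and let $n$ be the least even integer with $n\ge2DL/\gamma$.

\emph{Random partitions.} We define intervals $J_\omega$ and points $\xi_\omega\in J_\omega$, indexed by finite words $\omega$ over $\{1,\dots,n\}$. Start with $J_\emptyset=[0,1]$. If the length $|\omega|$ is at most $k$, draw $\xi_\omega$ uniformly from the middle third of $J_\omega$, using fresh randomness. Otherwise let $\xi_\omega$ be the midpoint. On each side of $\xi_\omega$, cut $J_\omega$ into $n/2$ equal intervals, and call these $J_{\omega1},\dots,J_{\omega n}$ from left to right. Each random step changes $n^{|\omega|}|J_\omega|$ by a factor in $[\frac23,\frac43]$, and the other steps leave it unchanged. Hence
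\begin{equation}\label{eq:length}
D^{-1}n^{-|\omega|}\le|J_\omega|\le Dn^{-|\omega|}.
\end{equation}
Make this construction independently for each coordinate $v\in V$.

Fix a cube of $Q$ and a tuple $\bw=(\omega_1,\dots,\omega_d)$ of words, one for each free coordinate. Put $|\bw|=\sum|\omega_l|$. Let $\xi_\bw$ be the point of the cube with free coordinates $\xi_{\omega_l}$, each taken from the construction for that coordinate.

Fix the lengths $|\omega_l|$, with sum $b\le k$, and condition on the choices made at words shorter than $|\omega_l|$ in coordinate $l$, for every $l$. The boxes $\prod_lJ_{\omega_l}$ are then determined and tile the cube. Each $\xi_\bw$ is uniform on a part of its box of volume at least $(3D)^{-d}n^{-b}$. So the expected sum of $p(\xi_\bw)$ over these tuples is at most $(3D)^dn^b\cost(a)$. Summing over lengths and cubes,
\[
\E\sum_{\text{cubes}}\ \sum_{|\bw|\le k}n^{k-|\bw|}\,p(\xi_\bw)\le C_kn^k\cost(a)\le C_k'\eta_k ,
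\]
where $C_k'$ does not depend on $L$. Take $\eta_k<\gamma^2/C_k'$. We can then fix an outcome for which, in every cube,
\begin{equation}\label{eq:good}
p(\xi_\bw)<\gamma^2n^{|\bw|-k}\qquad\text{whenever }|\bw|\le k .
\end{equation}

\emph{Staircases.} Let $M>n$ be real. Define closed intervals $I_\omega$ of length $M^{-|\omega|}$, starting with $I_\emptyset=[0,1]$. The children $I_{\omega1},\dots,I_{\omega n}$ are numbered from left to right, with $n/2$ of them packed at each end of $I_\omega$. Let $G_\omega$ be the open gap in the middle. Let $\psi_v$ be the distribution function of the probability measure that gives $I_\omega$ mass $|J_\omega|$, using the partitions for coordinate $v$. This is a Cantor function with $\psi_v(0)=0$, $\psi_v(1)=1$, and $\psi_v=\xi_\omega$ on $G_\omega$. For every integer $j\ge0$,
\begin{align}
|s-s'|\le M^{-j}&\ \Longrightarrow\ |\psi_v(s)-\psi_v(s')|\le2Dn^{-j},\label{eq:s1}\\
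s>nM^{-j-1}&\ \Longrightarrow\ \psi_v(s)\ge n^{-j}/(3D).\label{eq:s2}
\end{align}
Both follow from \eqref{eq:length}. For the first, an interval of length $M^{-j}$ meets the interiors of at most two $I_\omega$ with $|\omega|=j$. For the second, the gap of the leftmost such interval begins at $\frac n2M^{-j-1}$.

The map $h(q)=(\psi_v(q_v))_{v\in V}$ sends each cube of $Q$ to itself. Define
\[
j_w(q)=\min\{j\in\mathbb Z_{\ge0}:\ a_w(h(q))\ge\gamma n^{-j}\},\qquad \mu_w(q)=nM^{-j_w(q)},
\]
with $\mu_w(q)=0$ when $a_w(h(q))=0$. Condition (i) of Lemma~\ref{lem:build} is inherited from $a$. We check (ii) with $\Lambda=nM$. Given $q_v>0$, choose $j\ge0$ with $nM^{-j-1}<q_v\le nM^{-j}$. By \eqref{eq:s2}, some $w\in W_v$ has $a_w(h(q))\ge2\gamma n^{-j}$. If $|q'-q|\le q_v/\Lambda\le M^{-j-1}$, then by \eqref{eq:s1},
\[
a_w(h(q'))\ge2\gamma n^{-j}-2DLn^{-j-1}\ge\gamma n^{-j}.
\]
So $\mu_w(q')\ge nM^{-j}\ge q_v$. We obtain an $(N+1)nM$-Lipschitz weight system $a'\le\mu$.

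\emph{The new cost.} Fix a cube and a tuple with $|\bw|\le k$. The box $G_\bw=\prod_lG_{\omega_l}$ has volume at most $M^{-|\bw|}$, and $h=\xi_\bw$ on it. If $(w,w')\in\B$ and $\mu_w\mu_{w'}>0$ there, then \eqref{eq:good} gives
\[
\gamma^2n^{-j_w-j_{w'}}\le p(\xi_\bw)<\gamma^2n^{|\bw|-k}.
\]
The exponents are integers, so $j_w+j_{w'}\ge k+1-|\bw|$. Hence
\[
\int_{G_\bw}a'_wa'_{w'}\le n^2M^{-k-1}.
\]
The number of these boxes does not depend on $M$. The gaps with $|\omega|\le k$ cover $[0,1]$ except for a set of measure $n^{k+1}M^{-k-1}$, and a product of such gaps with $|\bw|>k$ has volume at most $M^{-k-1}$. So the rest of the cube has volume $O(M^{-k-1})$, and there we use $a'_w\le1$. Therefore $\cost(a')=O(M^{-k-1})$. Since $n$ is fixed and $M>n$ is arbitrary, \eqref{eq:corr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $T$ is continuous and optimal. By Lemmas~\ref{lem:first} and~\ref{lem:normal}, the set $Z=\{\Phi=0\}$ is a subcomplex. Since the density is positive, $x\mapsto(x,T(x))$ is a continuous section of $\pi:Z\to\X_T$. Rourke's theorem \cite{Rourke} states that a PL map between compact polyhedra that has a continuous section also has a PL section. This gives an optimal PL transport, which is Lipschitz.

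Now suppose that the problem is not stably feasible. Then $R$ is positive and nonincreasing, and $R(L)\le C/L$. If $\liminf LR(L)>0$, the second alternative holds with $k=1$. Otherwise Lemmas~\ref{lem:first} and~\ref{lem:normal} give \eqref{eq:normal}. No weight system has cost zero, so Lemma~\ref{lem:round} and \eqref{eq:corr} give $R(L)\ge cL^{-d(d+3)}$. Hence there is a largest integer $k$ with $R(L)=O(L^{-k})$, and $1\le k\le d(d+3)$. By maximality and Lemma~\ref{lem:improve}, for every $L\ge1$ all $L$-Lipschitz weight systems cost more than $\eta_kL^{-k}$. Therefore $R(L)\ge cL^{-k}$.
\end{proof}

\subsection{Every rate occurs}

\begin{thm}\label{thm:all}
For all integers $d\ge1$ and $1\le k\le d(d+3)$, some problem satisfying Assumption~\ref{asp} has $R(L)\asymp L^{-k}$. For $(d,k)\ne(1,2)$ one can take $\X_S=[-1,1]^{2d}$, the identity output transport and the linear target $f_T^*(x)=(x,0)$, with $m\equiv0$.
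\end{thm}

The construction nests copies of the inactive region of Section~\ref{sec:ex}. Crossing a region of width $1$ takes length $L^{-1}$. During that crossing a second region of width $L^{-1}$ opens, whose crossing takes length $L^{-2}$, and so on.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $0\le j\le d$ and integers $i_1,\dots,i_d\in[0,j+1]$, not all zero, with $i_l\ge l$ for $l\le j$. Put $b=\sum i_l$, and call $l$ \emph{active} if $i_l\ge1$. For $x,z\in[-1,1]^d$ let $u_0=1$, $u_l=\min(x_1,\dots,x_l)$ and $\zeta_l=z_l+2x_l$. Define the PL function
\begin{equation}\label{eq:e}
e(x,z)=\sum_{l=1}^j\big[\min(-x_l,\ \zeta_l+u_{l-1})\big]^+
+\Big[\min\Big(u_j,\ \min_{l\text{ active}}(u_{i_l-1}-|\zeta_l|)\Big)\Big]^+ .
\end{equation}
It vanishes if we take $z_l=1$ for $x_l>0$ and $z_l=-1$ otherwise. We claim that for $p\in\{1,2\}$,
\begin{equation}\label{eq:rate}
\min_{\Lip(T)\le L}\int_{[-1,1]^d}e(x,T(x))^p\,dx\asymp L^{-pj-b}.
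\end{equation}

\emph{Upper bound.} For $M\ge2$ take $z_l=\clip(Mx_l-u_{l-1})$ for $l\le j$, and $z_l=\clip(Mx_l)$ for $l>j$. This map is $CM$-Lipschitz. If $l\le j$ and $x_l\le0$, then $\zeta_l\le-u_{l-1}$, so the sum in \eqref{eq:e} vanishes.

Where the last term is positive, we have $x_1,\dots,x_j>0$ and $|\zeta_l|<u_{i_l-1}\le1$ for all active $l$. No active coordinate is then clipped. So $\zeta_l=(M+2)x_l-u_{l-1}$ for $l\le j$, and $\zeta_l=(M+2)x_l$ for active $l>j$. For $l\le j$, the inequality $|\zeta_l|<u_{i_l-1}\le u_{l-1}$ gives $x_l\le2u_{l-1}/M$, and hence $u_l\le(2/M)^l$. Given the preceding coordinates, each active $x_l$ is therefore confined to an interval of length $O(M^{-i_l})$. Thus $e\le(2/M)^j$, and $e$ vanishes outside a set of volume $O(M^{-b})$.

\emph{Lower bound.} Let $z=T(x)$ be $L$-Lipschitz, so that each $\zeta_l$ is a $3L$-Lipschitz function of $x$. Put $\rho=1/(16L)$ and
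\[
A=\{x:\ |\zeta_l(x)|\le\rho^{i_l-1}/2\text{ for all active }l\}.
\]
Let $F_l=\zeta_l$ for active $l$, and $F_l=x_l$ otherwise. Then $F_l\le-1$ on the face $x_l=-1$, and $F_l\ge1$ on the face $x_l=1$. By the Poincar\'e--Miranda theorem, the image of $F$ contains $[-1,1]^d$. If $d'$ indices are active, then $F(A)$ has volume at least $\rho^{b-d'}$, while $|\det\nabla F|\le(3L)^{d'}$ almost everywhere. The area formula gives $|A|\ge cL^{-b}$.

Let $x\in A$. If $u_l\ge\rho^l$ for all $l\le j$, the last term of \eqref{eq:e} is at least $\rho^j/2$. Otherwise let $l$ be the first index with $u_l<\rho^l$. Then $u_{l-1}\ge\rho^{l-1}$, $x_l<\rho^l$ and $\zeta_l\ge-\rho^{l-1}/2$. The last inequality implies $x_l\ge-\frac34$. So the point $x'$ obtained by subtracting $2\rho^l$ from $x_l$ lies in the cube. It satisfies $-x_l'>\rho^l$ and
\[
\zeta_l(x')+u_{l-1}(x')\ge\rho^{l-1}/2-6L\rho^l=\rho^{l-1}/8\ge\rho^l .
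\]
Hence $e(x',T(x'))\ge\rho^j$. It follows that $A$ is covered by $j+1$ translates of $\{x:e(x,T(x))\ge\rho^j/2\}$. This set therefore has volume at least $cL^{-b}$, which proves \eqref{eq:rate}.

\emph{The transfer problems.} Let $X_T$ be uniform and $Y_T=(X_T,0)$. On $\X_S=[-1,1]^{2d}$ take
\[
f_S^*(y,z)=(y,\ e(y,z)),
\]
which is optimal for a source task with $Y_S=f_S^*(X_S)$. With the identity output transport, $m\equiv0$ and
\[
\Phi(x,(y,z))=|y-x|^2+e(y,z)^2\ge c\,e(x,z)^2,
\]
because $e$ is Lipschitz. Also $\Phi(x,(x,z))=e(x,z)^2$. By \eqref{eq:rate}, $R(L)\asymp L^{-2j-b}$.

For fixed $j$, the exponent $2j+b$ takes all integer values in
\[
\Big[\,2j+\max\big(1,\tfrac{j(j+1)}2\big),\ \ 2j+d(j+1)\,\Big].
\]
The first of these intervals starts at $1$, and the last ends at $d(d+3)$. No integer is missed between the intervals for $j$ and $j+1$ provided that $(j+1)(2d-j-2)\ge2$. This holds for $d\ge2$ and $0\le j<d$. For $d=1$ we obtain the exponents $1$, $3$ and $4$.

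For $(d,k)=(1,2)$, take $j=i_1=1$, the identity model on $\X_S=[-1,1]$, $T^Y=1+e$ and $Y_T=0$. Then $\Phi=2e+e^2\asymp e$, and \eqref{eq:rate} with $p=1$ gives the exponent $2$.
\end{proof}

\subsection{Discussion}

\paragraph{Domain adaptation.}
In \cite{CGG}, domain adaptation uses the identity output transport and aims at a factorization $f_T^*=f_S^*\circ T$. The examples of Theorem~\ref{thm:all} with a linear target have such a factorization, and $T$ is one-to-one. For $d\ge2$ they exhibit every possible rate. So the existence of an exact factorization places no restriction on the exponent.

\paragraph{Regularized training.}
The exponent also governs the effect of penalizing the Lipschitz constant.

\begin{coro}\label{cor:reg}
In the second case of Theorem~\ref{thm:main}, let $T_\tau$ minimize $\EE(T)+\tau\Lip(T)$. As $\tau\to0$,
\[
\Lip(T_\tau)\asymp\tau^{-1/(k+1)},\qquad \EE(T_\tau)\asymp\tau^{k/(k+1)} .
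\]
In the first case, $\Lip(T_\tau)$ stays bounded.
\end{coro}

\paragraph{Classification.}
The result extends to the cross-entropy loss when the pretrained model can reproduce the class probabilities.

\begin{coro}\label{cor:ce}
Keep parts 1 and 2 of Assumption~\ref{asp}. Suppose that the logits $T^Y(x,f_S^*(z))$ are PL and that the true class probabilities are $\operatorname{softmax}(g(x))$ with $g$ PL. Suppose also that, for every $x$, some $z$ produces these probabilities. Then Theorem~\ref{thm:main} holds for the excess cross-entropy.
\end{coro}

\begin{proof}[Proof of Corollaries~\ref{cor:reg} and~\ref{cor:ce}]
Comparison with the best transport at budget $\tau^{-1/(k+1)}$ bounds the penalized minimum by $C\tau^{k/(k+1)}$, which gives both upper bounds. Both lower bounds then follow from $\EE(T)\ge c\max(1,\Lip(T))^{-k}$. In the first case, compare with an optimal PL transport.

For Corollary~\ref{cor:ce}, the pointwise excess cross-entropy is the Bregman divergence of the log-sum-exp function between the predicted and the true logits. On bounded sets the Hessian of this function is comparable to the orthogonal projection $P$ onto the vectors with zero sum. The divergence is therefore comparable to $|PT^Y(x,f_S^*(z))-Pg(x)|^2$. This is the function $\Phi$ of a squared-error problem with $m\equiv0$, to which Theorem~\ref{thm:main} applies.
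\end{proof}

\paragraph{Smooth models.}
Piecewise linearity cannot be dropped. Take $f_S^*(z)=z^3$ and $f_T^*(x)=x$ on $[-1,1]$, with the identity output transport. Replacing $x^{1/3}$ by $Lx$ on $|x|\le L^{-3/2}$ gives excess risk $O(L^{-9/2})$. Conversely, let $\rho=cL^{-3/2}$, with $c$ so small that $L\rho<(5\rho/8)^{1/3}-(3\rho/8)^{1/3}$. Any $L$-Lipschitz transport then has error above $\rho/8$ throughout one of $[0,\rho/4]$ and $[3\rho/4,\rho]$. So $R(L)\asymp L^{-9/2}$. This exponent is not an integer, and it exceeds $d(d+3)=4$.

\section{Conclusion}

For ReLU data, either an optimal input transport can be implemented exactly by a ReLU network, or a Lipschitz budget $L$ costs exactly one of the orders $L^{-1},\dots,L^{-d(d+3)}$. Each of these orders occurs. The result concerns the population risk with a fixed output transport, and its constants depend on the networks. We have not determined the rates when the output transport is optimized at the same time over an infinite family, or which exponents are typical of trained models.

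\end{document}
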